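\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\gro}[1]{\|#1\|_{\mathrm G}}
\newcommand{\row}[1]{\|#1\|_{\mathrm r}}

\begin{document}
\title{Selecting the Number of Communities in Weighted Networks\\ When Both the Likelihood and the Link Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of communities is usually estimated as the rank of the mean adjacency matrix. This requires degree parameters to act on the mean multiplicatively, a property that can be lost when the weights are binarized or put on another scale. We assume only that they act monotonically, and count communities by the \emph{width} of the mean matrix: the least number of entrywise ordered chains that cover its rows. We give two polynomial-time procedures for independent nonnegative weights. The first needs only variance $\le$ mean $\le1$ on each edge and expected average degree $d\ge1$. With probability at least $1-12/n$ it does not exceed the width, and it recovers a bounded width once aggregated connection profiles are separated by a large constant times $\sqrt d$. This order is optimal. The second, for weights in $[0,1]$, exceeds a bounded width with vanishing probability. In smooth, degree-balanced, assortative models with degrees between $\log^6n$ and $n/\log n$, it is consistent above the Kesten--Stigum threshold given by the Fisher information of the unknown weight distribution. For two symmetric communities no procedure succeeds below this threshold, even if it is given the likelihood, the link and the degree parameters.
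\end{abstract}

\section{INTRODUCTION}

Most community detection methods take the number of communities $K$ as an input. Choosing it is especially delicate for weighted networks, where a credible likelihood is rarely available. Liu and Li \cite{LL} therefore proposed a weighted degree-corrected stochastic block model (DCSBM) that specifies only two moments. The mean is $M_{ij}=\theta_i\theta_jB_{z_iz_j}$, where $z_i$ is the community of node $i$, and the variance is a known function of the mean. They scale the estimated variance profile to be doubly stochastic, and then compare eigenvalues of the scaled adjacency matrix with $2$.

This removes the likelihood but keeps the \emph{link}: the mean must be exactly multiplicative in the degree parameters, so that $K$ is its rank. That property depends on the scale on which weights are recorded. Take Poisson weights with mean $\theta_i\theta_j$, where the $\theta_i$ are uniform on $[1,2]$. There is one community. Now binarize the weights, as is done in the data example of \cite{LL}. The mean becomes $1-e^{-\theta_i\theta_j}$, a kernel of infinite rank. For every fixed $k$, its $k$-th singular value has order $n$, while the noise has norm $O(\sqrt n)$. The number of eigenvalues above the noise therefore tends to infinity. This raises two questions. Can communities be counted when the link is unknown too? And what is lost compared with an oracle who knows everything about the weights?

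Our answer rests on order. If the weights increase with the degree parameters, then of two nodes in one community, one has a row of $M$ that dominates the other. The rows thus form at most $K$ chains, whatever the link. Within a chain, the $\ell_1$ distance between two rows equals the difference of their expected degrees. Hence nodes of nearly equal degree have essentially at most $K$ different rows, and no smoothness is needed for this. Conversely, $m+1$ pairwise incomparable rows prove that $K>m$.

We turn this into two sequential procedures.
\begin{itemize}
\item The first fits $m$ row types within each degree stratum and looks for incomparable rows in the fit. Under a second-moment condition, it does not overestimate $K$ with probability at least $1-12/n$. For fixed $K$ it is consistent under a separation of optimal order, with no logarithmic factor (Theorems \ref{thm:null} and \ref{thm:under}). Without any separation, stopping at $m$ certifies that $m$ chains approximate most rows of $M$ (Theorem \ref{thm:fit}).
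\item The second, for bounded weights, deconvolves the connection profiles of held-out nodes. It is asymptotically valid for every mean matrix of bounded width. In the smooth sparse models of Assumption \ref{ass:smooth}, it is consistent down to the Kesten--Stigum threshold of the \emph{full likelihood}. For two symmetric communities this is the information-theoretic threshold of the oracle (Theorems \ref{thm:valid} and \ref{thm:sharp}). In that case nothing is lost, even in the constant.
\end{itemize}

\subsection{Related Work}
The guarantee in \cite{LL} requires a fixed matrix $B$, degrees of order at least $\log^6n$, a Bernstein tail condition and a known variance function. For binary DCSBMs, Jin et al.\ \cite{JKLW} obtain the optimal signal strength up to a logarithmic factor. Nonbacktracking and Bethe Hessian methods reach the Kesten--Stigum threshold in sparse models \cite{BLM,GLM,SM,DM}, and an eigengap test is developed in \cite{WDZLT}. All these results concern means of low rank, as do the more flexible block models of \cite{NP}.

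A symmetric matrix of width one is a monotone matrix with an unknown permutation. Its estimation, in particular by sorting degrees, is studied in \cite{CA,CM,SBGW}. For deterministic graphs, width corresponds to the Dilworth number \cite{FH}, and a similar structure is known empirically as in-block nestedness \cite{STMB}. We know of no earlier guarantee for selecting the width from a noisy network. Our first procedure borrows the use of Grothendieck's inequality from \cite{GV}, a clustering polytope from \cite{ABCKVW}, and a relaxation of coloring from \cite{KMS}.

The thresholds with a known likelihood are not new; see \cite{HLM,SM,PWBM,GKKZ}. Neither is the idea of transforming entries by the score \cite{PWBM}, nor the diagonal correction for inhomogeneous noise \cite{PKK,BCSvH}. Adaptation to unknown distributions without degree correction is treated in \cite{XJL,MRY}. We also use self-avoiding walks, as in \cite{Mas}, and band-limited deconvolution kernels, as in \cite{SC}. The contribution of Theorems \ref{thm:valid} and \ref{thm:sharp} is to reach the oracle threshold with a count that stays valid for every monotone link and every bounded weight distribution.

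\subsection{Organization of the Paper}
Section \ref{sec:model} defines the model and Section \ref{sec:method} the procedures. The results are stated in Section \ref{sec:main}, and their limitations are discussed in Section \ref{sec:disc}. All proofs are in the appendices.

\section{MONOTONE DEGREE-CORRECTED BLOCK MODELS}\label{sec:model}

Let $A$ be a symmetric $n\times n$ matrix whose entries $A_{ij}\ge0$, $i\le j$, are independent. Write $M=\E A$, $W=A-M$ and $V_{ij}=\operatorname{var}(A_{ij})$. The degrees are $d_i=\sum_jA_{ij}$ and their expectations are $d_i^*$. Their averages over $i$ are $\bar d$ and $d$, respectively. For a matrix $Y$, let $Y_i$ be its $i$-th row and $Y_J$ the submatrix of rows in $J$.

\begin{definition}
Two vectors are \emph{comparable} if one is entrywise at most the other. A \emph{chain} is a family of pairwise comparable vectors. The \emph{width} of a matrix is the least number of chains that cover its rows. The number of communities $K$ is the width of $M$.
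\end{definition}

Suppose that $M_{ij}=f_{z_iz_j}(\theta_i,\theta_j)$, with $k$ distinct labels and with each $f_{ab}$ nondecreasing in its first argument. Then $K\le k$. This covers the weighted DCSBM and its version with any nondecreasing link. If the weights are stochastically increasing in $\theta_i$, the bound $K\le k$ survives every bounded nondecreasing transformation of the weights. Groups whose rows are all comparable count as one community, since monotone degree correction already explains them.

We measure incomparability by
\[
\sigma(x,y)=\min\{\|(x-y)_+\|_1,\ \|(y-x)_+\|_1\},\qquad \sigma_Y(S)=\min_{i\ne j\in S}\sigma(Y_i,Y_j).
\]
The function $\sigma$ vanishes exactly on comparable pairs and is $1$-Lipschitz in each argument for the $\ell_1$ norm. Let $\Gamma\in\{0,1\}^{n\times q}$ be the membership matrix of a partition of the nodes. Row $i$ of $M\Gamma$ lists the expected total weights from $i$ to the $q$ groups. Define the \emph{separation}
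\[
\Delta(k,q)=\max_{\Gamma}\ \max_{\mathcal P}\ \frac1n\sum_{S\in\mathcal P}\sigma_{M\Gamma}(S),
\]
where $\mathcal P$ ranges over families of disjoint sets of $k$ nodes. It plays the role of the $k$-th singular value of $M$, and it vanishes for $k>K$.

We use three norms:
\[
|Y|_1=\sum_{i,j}|Y_{ij}|,\qquad \cut Y=\max_{\|x\|_\infty,\|y\|_\infty\le1}x^\top Yy,\qquad \gro Y=\max_{\|u_i\|_2,\|v_j\|_2\le1}\sum_{i,j}Y_{ij}\langle u_i,v_j\rangle .
\]
The last is representable by a semidefinite program. By Grothendieck's inequality (see \cite{GV}),
\begin{equation}\label{eq:groth}
\cut Y\le\gro Y\le\min\{2\cut Y,\ |Y|_1\}.
\end{equation}
An unmarked norm is the Euclidean or operator norm.

\section{METHODOLOGY}\label{sec:method}

\subsection{Stepwise Fitting and the Width Statistic}
Put node $i$ in stratum $s_i=\lfloor\sqrt{d_i\wedge n}\rfloor$, and let $\N_s=\{i:s_i=s\}$. Let $\mathcal X_m$ be the set of symmetric doubly stochastic matrices $X$ such that
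\[
X_{ij}=0\ \text{ if }s_i\ne s_j,\qquad X_{ij}\le X_{ii},\qquad \sum_{i\in\N_s}X_{ii}\le m\ \text{ for every }s.
\]
This polytope contains the averaging operator of every partition that divides each stratum into at most $m$ cells. We smooth the columns and then the rows:
\begin{equation}\label{eq:fit}
X\in\operatorname*{arg\,min}_{X'\in\mathcal X_m}\gro{A-AX'},\qquad
Z\in\operatorname*{arg\,min}_{Z'\in\mathcal X_m}\sum_s\gro{(AX-Z'AX)_{\N_s}},\qquad \wh M=ZAX .
\end{equation}
Next, let $R_m(Y)$ be the minimum of $\sum_ir_i$ over $r\in\R_+^n$ and symmetric matrices $U$ with
\[
U_{ii}=1,\qquad U_{ij}\ge0,\qquad U\succeq\tfrac1m\mathbf 1\mathbf 1^\top,\qquad \sigma(Y_i,Y_j)\,U_{ij}\le r_i+r_j .
\]
This relaxes the $\ell_1$ cost of moving the rows of $Y$ into $m$ chains. The statistic and the estimator are
\[
T_m=\frac{\gro{A-\wh M}+R_m(\wh M)}{n\sqrt{\bar d}},\qquad \wh K=\min\{m\ge1:T_m\le700m^2\},
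\]
with $0/0=0$. Each step solves three semidefinite programs of size polynomial in $n$. The procedure stops because $T_n=0$.

\subsection{Refinement by Deconvolution}\label{sec:refine}
The second procedure is for weights in $[0,1]$. Let $\ell=(\log\log n)^{1/5}$, and take $n$ large enough that $\ell>2$. Assign the nodes independently to a pilot set $\V_0$, a training set $\V_1$ and a test set $\V_2$, with probabilities $1/\ell$, $1-2/\ell$ and $1/\ell$. Set
\[
e_i=\ell\sum_{j\in\V_0}A_{ij},\qquad D=\log^2n+\max_{i\notin\V_0}e_i,\qquad h=\sqrt D/\ell^2 .
\]
If $D>n/\sqrt{\log n}$, return $\widetilde K=1$. Otherwise proceed as follows.

\paragraph{Candidate contrasts.}
For $i\in\V_1$, let $\hat\theta_i$ be the rank of $e_i$ within $\V_1$, divided by $|\V_1|$. Group these nodes into \emph{bins} according to the dyadic interval of length $2^{-k}$ that contains $\hat\theta_i$, where $2^k\le D^{1/3}<2^{k+1}$. Dyadic intervals are closed on the right. Let $\Pi$ be the operator that averages within bins.

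A \emph{step function} will have finitely many dyadic breakpoints and rational values. A \emph{candidate} is a triple $(\omega,g,\alpha)$. Here $\omega$ is a step function on $(0,1]^3$, symmetric in its last two arguments and extended by $\omega(0,\cdot,\cdot)=0$; $g$ is a step function on $(0,1]$; and $\alpha$ is a finite rational vector. Fix an enumeration of all candidates and use the first $\lfloor\ell\rfloor$. For each, form the $\V_1\times\V_1$ matrices
\[
Y_{ij}=\frac{\omega(A_{ij},\hat\theta_i,\hat\theta_j)}{\sqrt D}\,1_{\{i\ne j\}},\qquad
H=(I-\Pi)Y(I-\Pi)-\diag\Big(\sum_jY_{ij}^2\Big).
\]
Let $v_1,v_2,\ldots$ be orthonormal eigenvectors of $H$ in decreasing order of eigenvalue, and let $v=\sum_a\alpha_av_a$. The contrast $w\in[0,1]^{\V_1}$ is obtained by clipping $\frac12+\sqrt n\,g(\hat\theta_j)v(j)$ to $[0,1]$.

\paragraph{Certification.}
Let $\Phi$ be the probability density on $\R^2$ proportional to $\prod_{a=1}^2\{\sin(x_a/8)/x_a\}^8$. Then $\Phi(x)=\int\chi(t)e^{\ii t\cdot x}dt$, where $\chi$ is a $C^6$ piecewise polynomial supported on $[-1,1]^2$. Poisson summation gives $\sum_{c\in\mathbb Z^2}\Phi(x-c)=1$. For a contrast $w$, put $a_{ij}=A_{ij}(w_j,1-w_j)/h\in\R^2$ and
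\begin{equation}\label{eq:deconv}
\hat\nu(c)=\frac1{|\V_2|}\sum_{i\in\V_2}\int\chi(t)e^{-\ii t\cdot c}\prod_{j\in\V_1}(1+\ii t\cdot a_{ij})\,dt,\qquad c\in\mathbb Z^2 .
\end{equation}
This real number estimates a smoothed histogram of the \emph{expected} profiles of the test nodes. The product is multilinear in the weights, so its expectation involves only their means.

Let $\widetilde T_m(w)$ be the minimum of $\sum_c\hat\nu(c)_+r(c)$ over $r:\{-n,\ldots,n\}^2\to[0,1]$, subject to $\sum_{c\in S}r(c)\ge1$ for every set $S$ of $m+1$ grid points with pairwise $\sigma\ge\ell$. Define
\[
\widetilde K=\min\{m\ge1:\widetilde T_m(w)\le2/\ell\ \text{ for all the contrasts }w\}.
\]
The integrals in \eqref{eq:deconv} are explicit. A constraint set $S$ is a sequence in which, at each step, one coordinate increases and the other decreases, both by at least $\ell$. Violated constraints can thus be found by dynamic programming, and $\widetilde K$ is computable in polynomial time.

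\section{MAIN RESULTS}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:basic}
$V_{ij}\le M_{ij}\le1$ for all $i,j$, and $d\ge1$.
\end{assumption}

The moment condition is automatic for weights in $[0,1]$. It holds in the setting of \cite{LL} after the weights are multiplied by a constant. There is no condition on tails or on degree heterogeneity. The next assumption is used only for the sharp threshold.

\begin{assumption}\label{ass:smooth}
The $\theta_i$ are uniform on $[0,1]$, the labels $z_i$ have a fixed positive law $\pi$ on $\{1,\ldots,K\}$ with $K\ge2$, and all are independent. Given these variables, the weights are independent, with
\[
\P(A_{ij}\in dx)=\rho\,p(x,\theta_i,\theta_j)\Big\{1+\frac{\psi^{(n)}_{z_iz_j}(x,\theta_i,\theta_j)}{\sqrt{n\rho}}\Big\}\mu(dx),\qquad x\in(0,1],
\]
and with the remaining mass at $0$. Here $\mu$ is a finite measure, the law is symmetric in $i$ and $j$, and $\psi^{(n)}_{kl}\to B_{kl}\psi$ uniformly. The objects $\mu,p,\psi,B$ do not depend on $n$. Moreover:
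\begin{itemize}
\item{[Sparseness]} $\log^6n\le n\rho\le n/\log n$.
\item{[Smoothness]} $p$ and $\psi$ are bounded, and are symmetric and continuous in $(\theta,\theta')$. The first and second derivatives of $p$ in $(\theta,\theta')$ are uniformly bounded.
\item{[Monotonicity]} The conditional mean $M_{ij}$ is nondecreasing in $\theta_i$. The function $F(\theta)=\iint x\,p(x,\theta,\theta')\mu(dx)d\theta'$ has derivative bounded below by a positive constant.
\item{[Degree balance]} $B\pi=0$.
\item{[Assortativity]} $B$ is positive semidefinite with distinct rows, and $G(\theta,\theta')=\int x\,\psi\,p\,d\mu$ is positive on $[0,1]^2$.
\end{itemize}
\end{assumption}

Under this assumption, $\mathcal I(\theta,\theta')=\int\psi^2p\,d\mu$ is the normalized Fisher information of an edge. We regard it as an integral operator on $L^2[0,1]$. Let $\beta$ be the smallest nonzero eigenvalue of $B\diag(\pi)$, and set
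\[
\mathrm{SNR}=\beta^2\|\mathcal I\|.
\]
For example, let the edges be binary with probabilities $\rho\,\vartheta(\theta_i)\vartheta(\theta_j)(1+B_{z_iz_j}/\sqrt{n\rho})$. Then $\mathrm{SNR}=\beta^2\int\vartheta^2$, the usual Kesten--Stigum ratio of the DCSBM. In general, Cauchy--Schwarz gives $\mathcal I\ge G^2/\int x^2p\,d\mu$. The right side is the information computed from the first two moments, and equality requires the score to be proportional to the weight.

\subsection{Consistency}
Under Assumption \ref{ass:basic}, there is one event of probability at least $1-12/n$ on which the next three theorems hold for all $m$ simultaneously.

\begin{theorem}[Null Case]\label{thm:null}
Under Assumption \ref{ass:basic}, on this event, $T_m\le700m^2$ whenever $|M-M^0|_1\le n\sqrt d$ for some matrix $M^0$ of width at most $m$. In particular, $\wh K\le K$.
\end{theorem}

The allowance for $M^0\ne M$ covers networks without self-loops.

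\begin{theorem}[Underfitting Case]\label{thm:under}
Under Assumption \ref{ass:basic}, on the same event,
\[
T_m\ge\frac{\Delta(k,q)}{3q\sqrt d}-3\qquad\text{for all }m<k\le q .
\]
Hence $\wh K=K$ if $K=1$, or if $\Delta(K,q)\ge2100\,qK^2\sqrt d$ for some $q\ge K$.
\end{theorem}

\begin{theorem}[Goodness of Fit]\label{thm:fit}
Under Assumption \ref{ass:basic}, on the same event, suppose that $T_m\le700m^2$ and let $\gamma\in(0,1)$. There are a set $J$ of at least $(1-\gamma)n$ nodes and a matrix $M'\in\R^{J\times n}$ of width at most $m$ such that
\[
\cut{M_J-M'}\le C\,m^5\gamma^{-1}\,n\sqrt d\,\log(2d),
\]
where $C$ is an absolute constant.
\end{theorem}

Theorem \ref{thm:fit} places no structural condition on $M$. For comparison, $\cut M=nd$ and the noise level in this norm is $O(n\sqrt d)$. For the DCSBM with an unknown link, Theorem \ref{thm:under} reads as follows.

\begin{corollary}\label{cor:link}
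Let Assumption \ref{ass:basic} hold with $M_{ij}=\rho f(\theta_i\theta_jB_{z_iz_j})$ and $K$ labels, each carried by at least $c_0n$ nodes. Let $f:[0,1]\to[0,1]$ satisfy $f(y)-f(x)\ge c_0(y-x)$ for $x\le y$. Let $\theta_i\in[c_0,1]$, $B_{kk}=1$, and $0\le B_{kl}\le1-\delta$ for $k\ne l$. Suppose there are at least $c_0n/2$ disjoint sets, each with one node of every label, within which all ratios $\theta_i/\theta_{i'}$ are at least $1-\delta/2$. If
\[
\delta\sqrt{n\rho}\ge8400\,c_0^{-8},
\]
then $\P(\wh K=K)\ge1-12/n$.
\end{corollary}

The link $f$ may be discontinuous and $n\rho$ may be bounded. The corollary asks that the degree parameters of different communities overlap, which \cite{LL} does not need. Some such condition is necessary here, because otherwise all rows can be comparable. The order $\delta\asymp(n\rho)^{-1/2}$, and so the order $\sqrt d$ in Theorem \ref{thm:under}, cannot be improved even for binary edges and the identity link. This follows from Theorem \ref{thm:sharp}(b), and from \cite{MNS} for bounded degrees.

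\subsection{The Sharp Threshold}

\begin{theorem}[Validity]\label{thm:valid}
For each fixed $K$, $\P(\widetilde K>K)\to0$ uniformly over all networks with independent weights in $[0,1]$ whose mean has width at most $K$.
\end{theorem}

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Let Assumption \ref{ass:smooth} hold.
\begin{enumerate}
\item[(a)] If $\mathrm{SNR}>1$, then $\P(\widetilde K=K)\to1$.
\item[(b)] Let $K=2$ and $\pi=(\frac12,\frac12)$, and let the law of $A_{ij}$ depend on the labels only through whether $z_i=z_j$. Let $\P_0$ be the model of width one in which, given $\theta$, each weight has the average of these two laws. If $\mathrm{SNR}<1$, every estimator $K'$ with $\P_0(K'\ge2)\to0$ also has $\P(K'\ge2)\to0$. This holds even if $K'$ uses $\theta$ and both laws.
\end{enumerate}
\end{theorem}

The estimator $\widetilde K$ uses none of $K,\rho,\mu,p,\psi,B,\pi,\theta$. For weights in $[0,1]$, $d\ge1$ and bounded width, $\max(\wh K,\widetilde K)$ is consistent whenever either estimator is.

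\section{DISCUSSION}\label{sec:disc}
Communities can be counted from the order structure of the mean alone, at the optimal rate. For two symmetric communities under Assumption \ref{ass:smooth}, they can be counted at the threshold of an oracle with the full likelihood.

These are results about what is possible in polynomial time, and we report no experiments. The constant $700$ and the powers of $K$ are not optimized, and the second procedure is purely asymptotic. Practical calibration remains to be developed. The sharp constant is not proved for dense networks, bounded degrees or indefinite $B$. For $K\ge3$ we claim no matching lower bound. We also do not know whether the discarded rows and the logarithm in Theorem \ref{thm:fit} can be avoided.

\appendix
\section*{ORGANIZATION OF THE SUPPLEMENTARY MATERIAL}
Appendix \ref{app:lem} collects the lemmas for the first procedure. Appendix \ref{app:main} proves Theorems \ref{thm:null}--\ref{thm:fit} and Corollary \ref{cor:link}. Appendix \ref{app:sharp}, which can be read independently, proves Theorems \ref{thm:valid} and \ref{thm:sharp}.

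\section{SUPPORTING LEMMAS}\label{app:lem}

Let $W_{st}$ be the $\N_s\times\N_t$ block of $W$, and let $x_s$ be the restriction of a vector $x$ to $\N_s$. Define
\[
\row Y=\sum_s\cut{Y_{\N_s}},\qquad \xi=\max_{x,y\in[-1,1]^n}\sum_{s,t}|x_s^\top W_{st}\,y_t| .
\]
Then $\row Y\le|Y|_1$ and $\sum_i|d_i-d_i^*|\le\cut W\le\xi$. Multiplication on either side by a member of $\mathcal X_m$ does not increase $|\cdot|_1$, $\cut\cdot$ or $\row\cdot$.

\begin{lemma}\label{lem:noise}
Under Assumption \ref{ass:basic}, with probability at least $1-12/n$,
\[
d/2\le\bar d\le3d/2\qquad\text{and}\qquad\xi\le9n\sqrt d .
\]
\end{lemma}

\begin{proof}
We use the Efron--Stein inequality in this form: a function that is $L_{ij}$-Lipschitz in $A_{ij}$ has variance at most $\sum_{i\le j}L_{ij}^2V_{ij}$. First, $\operatorname{var}(\bar d)\le2d/n$, so the bound on $\bar d$ fails with probability at most $8/n$.

Next we count the possible stratifications. Let $L=\sum_i|d_i-d_i^*|/\sqrt{d_i^*}$. Nodes with $d_i^*=0$ have $d_i=0$ and are omitted. Since $\operatorname{var}(d_i)\le d_i^*$, we have $\E L\le n$ and $\operatorname{var}(L)\le2\sum_{i,j}V_{ij}/d_i^*\le2n$. So $L\le2n$ except with probability $2/n$. In that case $\sum_i|s_i-\lfloor\sqrt{d_i^*}\rfloor|\le3n$. The vector $(s_i)$ then lies in a deterministic subset of $\{0,\ldots,\lfloor\sqrt n\rfloor\}^n$ of size at most $2^n\binom{4n}n\le2^{5n}$.

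Consider all matrices with entries $x_iy_j\kappa_{s_is_j}$, where $(s_i)$ is in this subset and $x_i,y_j,\kappa_{st}$ are signs. There are at most $4n$ pairs $(s,t)$, so there are at most $2^{11n}$ such matrices. Let $\bar\xi$ be the largest inner product of $W$ with one of them. Then $\xi\le\bar\xi$ whenever $L\le2n$.

Symmetrize with an independent copy $A'$ and random signs. Given $A$ and $A'$, each inner product is sub-Gaussian with variance proxy $2\sum_{i,j}(A_{ij}-A'_{ij})^2$, whose mean is at most $4nd$. Thus
\[
\E\bar\xi\le\sqrt{2\cdot11n\log2\cdot4nd}\le8n\sqrt d .
\]
Finally $\operatorname{var}(\bar\xi)\le2nd$, so $\bar\xi\le9n\sqrt d$ except with probability $2/n$.
\end{proof}

\begin{lemma}\label{lem:norms}
For $X\in\mathcal X_m$ and any $Y$, we have $|XY|_1\le m\row Y$ and $\row{WX}\le m\xi$. If every $Y_{\N_s}$ has rank at most $m$, then $|Y|_1\le m\row Y$.
\end{lemma}

\begin{proof}
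For $i\in\N_s$, row $i$ of $X$ is $X_{ii}$ times a vector in $[0,1]^{\N_s}$, and so is column $i$. Hence $\|(XY)_i\|_1\le X_{ii}\cut{Y_{\N_s}}$, and summing gives the first bound. Similarly, for $x\in[-1,1]^n$,
\[
\sum_t\sum_{j\in\N_t}\sum_s\big|x_s^\top(WX)_{\N_s,j}\big|\le m\sum_t\max_{y_t}\sum_s|x_s^\top W_{st}y_t|\le m\xi .
\]
The maximum of the left side over $x$ is $\row{WX}$.

For the last bound, take an Auerbach basis $u_k$ of the column space of $Y_{\N_s}$ in $\ell_1$. Thus $\|u_k\|_1=1$, and by Hahn--Banach the coordinate functionals are given by vectors $x_k$ with $\|x_k\|_\infty=1$. Then $Y_{\N_s}=\sum_ku_kx_k^\top Y_{\N_s}$. There are at most $m$ terms, each with $|\cdot|_1$ norm at most $\cut{Y_{\N_s}}$.
\end{proof}

\begin{lemma}\label{lem:sdp}
If $Y'$ has width at most $m$, then $R_m(Y)\le|Y-Y'|_1$. If $(r,U)$ is feasible for $R_m(Y)$ and $|S|\ge m+1$, then $\sigma_Y(S)\le2m\sum_{i\in S}r_i$.
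\end{lemma}

\begin{proof}
Partition the rows of $Y'$ into at most $m$ chains. Let $U_{ij}$ indicate that $i$ and $j$ share a chain, and let $r_i=\|Y_i-Y_i'\|_1$. Cauchy--Schwarz gives $U\succeq\mathbf 1\mathbf 1^\top/m$, and the Lipschitz property of $\sigma$ gives the last constraint.

For the second claim we may assume $|S|=m+1$. Then $\sum_{i\ne j\in S}U_{ij}\ge(m+1)^2/m-(m+1)\ge1$. Therefore
\[
\sigma_Y(S)\le\sum_{i\ne j\in S}\sigma(Y_i,Y_j)U_{ij}\le2m\sum_{i\in S}r_i.\qedhere
\]
\end{proof}

Dilworth's theorem \cite{Dil} says that a finite partial order with no $m+1$ pairwise incomparable elements is a union of $m$ chains. We need a stable version.

\begin{lemma}\label{lem:dilworth}
Let $x_1,\ldots,x_N$ have coordinate sums in $[0,L]$, and let $\varepsilon>0$. Suppose that among any $m+1$ of them, two have $\sigma\le\varepsilon$. Then there are $y_1,\ldots,y_N$, forming at most $m$ chains, with $\|x_i-y_i\|_1\le Cm\varepsilon\log(2+L/\varepsilon)$ for all $i$. Here $C$ is absolute.
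\end{lemma}

\begin{proof}
Order the vectors by increasing sum, and put $\delta(i,j)=\|(x_i-x_j)_+\|_1$. This satisfies the triangle inequality and equals $\sigma(x_i,x_j)$ for $i<j$. Write $i\prec j$ if there is a path $i=i_0<\cdots<i_t=j$ all of whose steps have $\delta\le\varepsilon$. Elements incomparable for $\prec$ have $\sigma>\varepsilon$. By Dilworth's theorem, the indices split into at most $m$ classes that are totally ordered by $\prec$.

We claim that $i\prec j$ implies $\delta(i,j)\le2m\varepsilon$. Along a path from $i$ to $j$, put $g(a)=\delta(i,i_a)$. Then $g(0)=0$ and $g(b)-g(a)\le\delta(i_a,i_b)$. Suppose $g(t)>2m\varepsilon$. For $0\le k\le m$, let $a_k$ be the first index with $g(a_k)\ge2k\varepsilon$. Each step raises $g$ by at most $\varepsilon$, so $g(a_k)<(2k+1)\varepsilon$. The $m+1$ vectors indexed by $i_{a_k}$ then have pairwise $\sigma>\varepsilon$, a contradiction.

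Now fix a class. For each integer $k$, keep one representative of its vectors with sum in $[k\varepsilon,(k+1)\varepsilon)$. Every vector is within $\ell_1$ distance $(4m+1)\varepsilon$ of its representative. Arrange the representatives in a binary search tree of depth at most $\log_2(1+L/\varepsilon)$. Working down from the root, define $y_i$ by clipping $x_i$ coordinatewise to $[y_a,y_b]$. Here $a<i<b$ are the nearest ancestors on each side, and a missing ancestor imposes no bound. The $y_i$ form a chain.

By induction, $y_i$ is at most the coordinatewise maximum of $x_i$ and the $x_a$ over ancestors $a<i$. Likewise it is at least the minimum of $x_i$ and the $x_b$ over ancestors $b>i$. Hence, with sums over ancestors,
\[
\|x_i-y_i\|_1\le\sum_{a<i}\delta(a,i)+\sum_{b>i}\delta(i,b)\le2m\varepsilon\log_2(1+L/\varepsilon).
\]
Give every other vector the value $y$ of its representative.
\end{proof}

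\section{PROOFS OF THE MAIN RESULTS}\label{app:main}
We work on the event of Lemma \ref{lem:noise}, and write $u=n\sqrt d$.

\subsection{Proof of Theorem \ref{thm:null}}
Partition the rows of $M^0$ into at most $m$ chains, and intersect the chains with the strata to obtain cells. Let $P\in\mathcal X_m$ average within cells. Put $N=PM$ and $b=|M-N|_1$.

We first bound $b$. Let $\eta_i=\|M_i-M_i^0\|_1$. The $\ell_1$ distance between comparable vectors is the difference of their sums. So for $i,j$ in one cell of stratum $s$,
\[
\|M_i-M_j\|_1\le|d_i^*-d_j^*|+2\eta_i+2\eta_j\le2s+1+|d_i-d_i^*|+|d_j-d_j^*|+2\eta_i+2\eta_j .
\]
The second step uses $d_i^*,d_j^*\le n$. Averaging over $j$ and summing over $i$ gives
\[
b\le n(2\sqrt{\bar d}+1)+2\xi+4u\le26u .
\]

Let $X,Z$ be as in \eqref{eq:fit}. Put $E=A-N$ and $e=\row{EX}$. By Lemma \ref{lem:norms}, $e\le m\xi+b$. Since $M$ is symmetric, $|M-MP|_1=b$. Also $(I-P)N=0$. Comparing both minimizers with $P$ and using \eqref{eq:groth},
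\begin{equation}\label{eq:compare}
\gro{A-AX}\le b+4\xi,\qquad \sum_s\gro{((I-Z)AX)_{\N_s}}\le2\row{(I-P)EX}\le4e .
\end{equation}
Thus $\gro{A-\wh M}\le b+4\xi+4e$.

Next we pass to the entrywise norm. Write
\[
\wh M-NX=ZEX-(I-Z)NX .
\]
Lemma \ref{lem:norms} gives $|ZEX|_1\le me$. By \eqref{eq:compare}, $\row{(I-Z)NX}\le4e+2e$. On each stratum, $N$ has at most $m$ distinct rows, so $(I-Z)NX$ has rank at most $m$ there. Its $|\cdot|_1$ norm is therefore at most $6me$. It follows that
\[
|\wh M-M^0X|_1\le7me+b+u .
\]
The matrix $M^0X$ has width at most $m$ because $X$ is nonnegative. By Lemma \ref{lem:sdp},
\[
n\sqrt{\bar d}\,T_m\le2b+4\xi+u+(7m+4)(m\xi+b)\le474m^2u .
\]
Since $\bar d\ge d/2$ and $474\sqrt2<700$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:under}}
Let $\Gamma,\mathcal P$ attain $\Delta(k,q)$, and let $r$ attain $R_m(\wh M)$. Summing coordinates within groups cannot increase $\sigma$. By Lemma \ref{lem:sdp}, every $S\in\mathcal P$ thus satisfies
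\[
\sigma_{M\Gamma}(S)\le2m\sum_{i\in S}r_i+\sum_{i\in S}\|((M-\wh M)\Gamma)_i\|_1 .
\]
Each of the $q$ columns of $(M-\wh M)\Gamma$ has $\ell_1$ norm at most $\cut{M-\wh M}\le\xi+\gro{A-\wh M}$. Summing over $S$,
\[
n\Delta(k,q)\le2q\,n\sqrt{\bar d}\,T_m+9qu\le3qu\,(T_m+3).
\]
Under the stated separation, $T_m\ge700K^2-3>700m^2$ for all $m<K$. Theorem \ref{thm:null} then gives $\wh K=K$.\qed

\subsection{Proof of Theorem \ref{thm:fit}}
Let $r$ attain $R_m(\wh M)$. Its average is at most $\bar r=700m^2\sqrt{\bar d}$. The row sums of $\wh M$ are nonnegative and have average $\bar d$. Let $J$ consist of the nodes with $r_i\le2\bar r/\gamma$ and row sum at most $L=2\bar d/\gamma$. By Markov's inequality, $|J|\ge(1-\gamma)n$.

By Lemma \ref{lem:sdp}, the rows of $\wh M_J$ satisfy the hypothesis of Lemma \ref{lem:dilworth} with $\varepsilon=4m(m+1)\bar r/\gamma$. Since $L/\varepsilon\le\sqrt{\bar d}$, we obtain $M'$ of width at most $m$ with $|\wh M_J-M'|_1\le Cm^5\gamma^{-1}u\log(2d)$. It remains to add $\cut{M-\wh M}\le\xi+n\bar r$.\qed

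\subsection{Proof of Corollary \ref{cor:link}}
Let $\Gamma$ encode the labels. Take $i,i'$ in one of the given sets, with labels $k\ne l$. For $j$ with label $k$,
\[
\theta_i\theta_j-\theta_{i'}\theta_jB_{lk}\ge\theta_{i'}\theta_j\,\delta/2\ge c_0^2\delta/2 .
\]
Hence $(M\Gamma)_{ik}-(M\Gamma)_{i'k}\ge c_0^4n\rho\delta/2$. The same holds in coordinate $l$ with $i$ and $i'$ exchanged. So the width is $K$, and $\Delta(K,K)\ge c_0^5n\rho\delta/4$. Apply Theorem \ref{thm:under} with $d\le n\rho$ and $K\le1/c_0$.\qed

\section{PROOF OF THE SHARP THRESHOLD}\label{app:sharp}
In this appendix, constants do not depend on $n$, and ``with high probability'' means with probability tending to one.

\subsection{Deconvolution and the Proof of Theorem \ref{thm:valid}}
For a contrast $w$, define the expected profiles and their smoothed histogram:
\[
y_i=\frac1h\sum_{j\in\V_1}M_{ij}(w_j,1-w_j),\qquad \nu(c)=\frac1{|\V_2|}\sum_{i\in\V_2}\Phi(y_i-c).
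\]
If $M$ has width at most $K$, the points $y_i$ form at most $K$ chains in $\R_+^2$.

\begin{lemma}\label{lem:deconv}
Let the weights lie in $[0,1]$, and let $M$ have width at most a fixed $K$. With high probability, uniformly over such networks, either $D>n/\sqrt{\log n}$, or all the contrasts satisfy $\max_i\|y_i\|_1\le n/2$ and $\sum_c|\hat\nu(c)-\nu(c)|\le1/\ell$.
\end{lemma}

\begin{proof}
By Chernoff's bound, with high probability
\begin{equation}\label{eq:good}
|\V_2|\ge n/(2\ell),\qquad d_i^*\le2D\quad\text{for all }i\notin\V_0 .
\end{equation}
Indeed, the second inequality is trivial if $d_i^*\le\log^2n$, and otherwise fails with probability at most $e^{-c\log^2n/\ell}$. Condition on the split and on all weights except those between $\V_1$ and $\V_2$. This fixes $D$ and the contrasts. Assume \eqref{eq:good} and $D\le n/\sqrt{\log n}$. Then $\|y_i\|_1\le2D/h\le n/2$.

Bounded width has two consequences. First, a chain of such points meets at most $2D/h+1$ of the half-open unit squares of the grid. So the $y_i$ occupy at most $N_0=CK\ell^2\sqrt n$ squares. Second, take a chain of rows of $M$ indexed by nodes of $\V_2$, with largest row $i^*$. Then $\sum_i\sum_{j\in\V_1}M_{ij}^2\le\sum_{j\in\V_1}M_{i^*j}d_j^*\le4D^2$. With $\kappa_i=4h^{-2}\sum_{j\in\V_1}M_{ij}^2$, we therefore have
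\begin{equation}\label{eq:kappa}
\kappa_i\le8\ell^4,\qquad\sum_{i\in\V_2}\kappa_i\le16KD\ell^4 .
\end{equation}

Fix $i$. For complex $t$ with $|t_1|,|t_2|\le2$, put $\zeta_j=\ii t\cdot a_{ij}$ and
\[
L_i(t)=\prod_{j\in\V_1}(1+\zeta_j)e^{-\E\zeta_j}.
\]
The $i$-th integral in \eqref{eq:deconv} is $\hat\nu_i(c)=\int\chi(t)L_i(t)e^{\ii t\cdot(y_i-c)}dt$. We have $|\zeta_j|\le2A_{ij}/h\le1$ for large $n$. We use the elementary bounds
\[
\E|1+\zeta|^2\le\exp(2\operatorname{Re}\E\zeta+\E|\zeta|^2),\qquad |(1+z)e^{-z}-1|\le|z|^2\quad(|z|\le1).
\]
With independence and $A_{ij}^2\le A_{ij}$, they give
\[
\E|L_i(t)|^2\le e^{8\ell^4},\qquad|\E L_i(t)-1|\le e^{\kappa_i}-1\le\kappa_ie^{8\ell^4}.
\]
By Cauchy's formula, the derivatives of $L_i$ and of $\E L_i-1$ up to order four obey the same bounds on $[-1,1]^2$, up to a constant. Integrating by parts four times,
\[
(\E|\hat\nu_i(c)|^2)^{1/2}\le\frac{Ce^{8\ell^4}}{(1+\|y_i-c\|^2)^2},\qquad
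|\E\hat\nu_i(c)-\Phi(y_i-c)|\le\frac{C\kappa_ie^{8\ell^4}}{(1+\|y_i-c\|^2)^2}.
\]

The $\hat\nu_i$ are independent. If a unit square contains $n'$ of the points $y_i$, the sum over these points thus satisfies $\sum_c\E|\sum_i(\hat\nu_i-\E\hat\nu_i)(c)|\le Ce^{8\ell^4}\sqrt{n'}$. Sum over the squares by Cauchy--Schwarz, and bound the bias with \eqref{eq:kappa}:
\[
\E\sum_c|\hat\nu(c)-\nu(c)|\le Ce^{8\ell^4}\Big(\sqrt{\frac{N_0\ell}n}+\frac{K\ell^5}{\sqrt{\log n}}\Big)\le(\log n)^{-1/3}
\]
for large $n$, because $e^{8\ell^4}=(\log n)^{o(1)}$. Markov's inequality and a union bound over the $\lfloor\ell\rfloor$ contrasts finish the proof.
\end{proof}

On this event, replacing $\hat\nu$ by $\nu$ changes each $\widetilde T_m(w)$ by at most $1/\ell$. We also have
\begin{equation}\label{eq:tail}
\sup_x\sum_{c:\|c-x\|_1\ge\ell/2}\Phi(x-c)=O(\ell^{-7}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
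If $D>n/\sqrt{\log n}$, then $\widetilde K=1$. Otherwise fix a contrast. Let $r(c)=1$ if $\|c-y_i\|_1\ge\ell/2$ for all $i$, and $r(c)=0$ otherwise. Among any $K+1$ points with $r=0$, two are at distance less than $\ell/2$ from members of the same chain, so they have $\sigma<\ell$. Hence $r$ is feasible for $m=K$. By Lemma \ref{lem:deconv} and \eqref{eq:tail}, with high probability $\widetilde T_K(w)\le1/\ell+O(\ell^{-7})\le2/\ell$ for all the contrasts.
\end{proof}

\begin{lemma}\label{lem:power}
Fix $c'>0$, and work on the event of Lemma \ref{lem:deconv} with $D\le n/\sqrt{\log n}$. Suppose that for some contrast there are at least $c'|\V_2|$ disjoint sets of $K$ test nodes, within each of which $\sigma(y_i,y_{i'})\ge2\ell$ for $i\ne i'$. Then $\widetilde K\ge K$ for large $n$.
\end{lemma}

\begin{proof}
Let $m<K$, and let $r$ be feasible, extended by zero outside the grid. In one of the sets, draw independent points $c_i$ with probabilities $\Phi(y_i-c)$. By \eqref{eq:tail}, with probability at least $1/2$ each $c_i$ is within $\ell/2$ of $y_i$. The $c_i$ then lie in the grid and have pairwise $\sigma\ge\ell$, so $\sum_ir(c_i)\ge1$. Taking expectations and summing over the sets gives $\sum_c\nu(c)r(c)\ge c'/2$. Thus $\widetilde T_m(w)\ge c'/2-1/\ell>2/\ell$.
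\end{proof}

\subsection{Spectral Properties of the Noise}
In this subsection $\Xi$ is a symmetric matrix of dimension at most $n$, with zero diagonal and independent centered entries above it. We assume
\begin{equation}\label{eq:Xi}
\Sigma_{ij}:=\E\Xi_{ij}^2\le C/n,\qquad|\Xi_{ij}|\le C\log^{-3}n,
\end{equation}
and put $\Lambda=\E\Xi^2=\diag(\Sigma\mathbf 1)$.

\begin{lemma}\label{lem:free}
With high probability, $\pm\Xi\preceq(1+o(1))I+\Lambda$.
\end{lemma}

\begin{proof}
We use the following result \cite[Theorem 2.14 of the arXiv version]{BvH}. Let $X$ be a symmetric matrix of dimension at most $n$, equal to its mean plus a sum of independent centered symmetric matrices of norm at most $R$. Put $\varsigma^2=\|\E(X-\E X)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. With probability at least $1-2ne^{-t}$,
\[
\lambda_{\max}(X)\le\lambda_{\max}(X_{\rm free})+C\big\{(v\varsigma)^{1/2}\log^{3/4}n+vt^{1/2}+R^{1/3}(\varsigma t)^{2/3}+Rt\big\}.
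\]
Here, by Lehner's formula \cite[(1.6)]{BCSvH},
\[
\lambda_{\max}(X_{\rm free})=\inf_{U\succ0}\lambda_{\max}\big(\E X+U^{-1}+\E[(X-\E X)U(X-\E X)]\big).
\]
Take $X=\pm\Xi-\Lambda$. The choice $U=I$ gives $\lambda_{\max}(X_{\rm free})\le1$. Moreover $\varsigma=O(1)$, $v=O(n^{-1/2})$ and $R=O(\log^{-3}n)$. Take $t=2\log n$.
\end{proof}

\begin{lemma}\label{lem:walks}
Let $u_0$ be deterministic with $\|u_0\|_\infty\le C/\sqrt n$. Define
\[
u_k(i)=\sum\Xi_{ii_1}\Xi_{i_1i_2}\cdots\Xi_{i_{k-1}i_k}u_0(i_k),
\]
where the sum is over $i_1,\ldots,i_k$ such that $i,i_1,\ldots,i_k$ are distinct. Then $\E\|u_k\|^2\le C^2\|\Sigma\|^k$. For fixed $k\ge1$ and any deterministic matrix $T$,
\[
\E\|Tu_k\|^2\le C_k\|T\|_F^2/n,\qquad\E\|\Xi u_k-u_{k+1}-\Lambda u_{k-1}\|^2\to0 .
\]
\end{lemma}

\begin{proof}
Products of centered edge variables over different edge sets are orthogonal. Hence $\E u_k(i)^2\le C^2(\Sigma^k\mathbf 1)_i/n$, which gives the first bound. In $\langle x,u_k\rangle$ each edge set occurs twice, once for each orientation. So $\E\langle x,u_k\rangle^2\le C_k\|x\|^2/n$, which gives the second.

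For the third, $(\Xi u_k)(i)$ is a sum over walks $i,j_0,\ldots,j_k$ with the $j_a$ distinct and $j_0\ne i$. The walks that do not return to $i$ give $u_{k+1}(i)$. The walks with $j_1=i$ give
\[
\Lambda_{ii}u_{k-1}(i)+\sum_P\Xi_P\,u_0(\mathrm{end}\,P)\Big\{\sum_{j\notin P}(\Xi_{ij}^2-\Sigma_{ij})-\sum_{j\in P}\Sigma_{ij}\Big\}.
\]
Here $P$ ranges over self-avoiding paths of length $k-1$ from $i$, and $\Xi_P$ is the product along $P$. In each of the two error sums, an edge set occurs a bounded number of times. By orthogonality and \eqref{eq:Xi}, their second moments are $O(n^{-1}\log^{-6}n)$ and $O(n^{-3})$.

Finally, a walk with $j_a=i$ for some $a\ge2$ has $k+1$ distinct edges and only $k$ free vertices. By the same argument these walks contribute second moment $O(n^k\cdot n^{-k-1}\cdot n^{-1})$. All three errors are $o(1/n)$, and we sum over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(a)}
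Given $(\theta,z)$, the mean has width at most $K$. So Theorem \ref{thm:valid} and Lemma \ref{lem:deconv} apply, and it remains to verify the hypothesis of Lemma \ref{lem:power}. Below, $o(1)$ terms tend to zero in probability. For vectors and matrices they refer to $\|\cdot\|$. Note that $|\V_1|/n\to1$.

\paragraph{Step 1: The pilot estimates.}
Given $(\theta_i,z_i)$ and $i\notin\V_0$, the variables $1_{\{j\in\V_0\}}A_{ij}$, $j\ne i$, are independent and lie in $[0,1]$. Put $\epsilon_n=\sqrt{\ell\log n/(n\rho)}$. By Bernstein's inequality, with high probability $e_i/(n\rho)=F(\theta_i)+O(\epsilon_n)$ for all $i\notin\V_0$. Hence $D/(n\rho)\to F(1)>0$, and in particular $D\le n/\sqrt{\log n}$.

Since $F'$ is bounded below, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\max_{i\in\V_1}|\hat\theta_i-\theta_i|=O(\epsilon_n)$. This is $o((n\rho)^{-1/3})$, which is negligible compared with the length of a bin. Applying the same inequality within each label, we obtain two facts, uniformly over bins. The values of $\theta_i$ in a bin differ by $O((n\rho)^{-1/3})$, and the label frequencies in a bin are $\pi+o(1)$.

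\paragraph{Step 2: The transformation.}
Write $\bar\omega=\omega/\sqrt{F(1)}$, and define kernels on $[0,1]^2$ by
\[
\mathcal S=\int\bar\omega^2p\,d\mu,\qquad\mathcal Q=\int\bar\omega\,\psi\,p\,d\mu .
\]
Since $\mathrm{SNR}>1$, there is $a$ with $(\beta\|\mathcal I\|)^{-1}<a<\|\mathcal I\|^{-1/2}$. For $\bar\omega=a\psi$ we have $\mathcal S=a^2\mathcal I$ and $\mathcal Q=a\mathcal I$, so
\begin{equation}\label{eq:choice}
\|\mathcal S\|<1,\qquad\lambda:=\lambda_{\max}(\mathcal Q)>1/\beta .
\end{equation}
Uniformly bounded step functions approximate $a\sqrt{F(1)}\psi$ in $L^2(d\mu\,d\theta\,d\theta')$, and the corresponding kernels converge in Hilbert--Schmidt norm. Fix a step function $\omega$ for which \eqref{eq:choice} holds. Let $\varphi$ be a unit eigenfunction of $\mathcal Q$ for $\lambda$. It is bounded because $\mathcal Q$ is a bounded function.

\paragraph{Step 3: Removing the degree effects.}
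Condition on $\theta$, $z$, the split and the weights incident to $\V_0$. Then $\Xi=Y-\E Y$ satisfies \eqref{eq:Xi}. In the following integrals, $\omega$ is evaluated at $(\hat\theta_i,\hat\theta_j)$, and $p,\psi$ at $(\theta_i,\theta_j)$. We have $\E Y=Y^0+Q+o(1)$, where
\[
Y^0_{ij}=\frac\rho{\sqrt D}\int\omega\,p\,d\mu,\qquad Q_{ij}=\frac{B_{z_iz_j}}n\int\bar\omega\,\psi\,p\,d\mu .
\]
Since $\rho\to0$, we also have $n\Sigma_{ij}=\int\bar\omega^2p\,d\mu+o(1)$ uniformly in $i\ne j$.

For large $n$, the function $\omega(\cdot,\hat\theta_i,\hat\theta_j)$ depends only on the bins of $i$ and $j$. This has three consequences.
\begin{itemize}
\item Each entry of $(I-\Pi)Y^0(I-\Pi)$ is an average of mixed second differences of $p$ over a pair of bins. The norm of this matrix is thus $O(\sqrt{n\rho}\,(n\rho)^{-2/3})=o(1)$.
\item The integral in $Q_{ij}$ varies by $o(1)$ as $i$ ranges over a bin. By Step 1 and $B\pi=0$, all entries of $\Pi Q$ are $o(1/n)$. So $\Pi Q=o(1)$.
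\item $\Lambda_{ii}$ varies by $o(1)$ over a bin. So $\Lambda$ is within $o(1)$ of a nonnegative diagonal matrix that commutes with $\Pi$.
\end{itemize}
Bernstein's inequality gives $\max_i|\sum_jY_{ij}^2-\Lambda_{ii}|=o(1)$. Together with Lemma \ref{lem:free}, these facts yield $\|\Xi\|=O(1)$ and
\begin{equation}\label{eq:H}
H=(I-\Pi)\Xi(I-\Pi)-\Lambda+Q+o(1)\preceq(1+o(1))I+Q .
\end{equation}

Replacing $\hat\theta$ by $\theta$ inside $\omega$ affects only $o(n)$ rows and columns. It therefore changes $Q$ and $\Sigma$ by $o(1)$ in Frobenius norm. Approximating $\mathcal S$ in $L^2$ by step kernels and using the law of large numbers gives $\|\Sigma\|\to\|\mathcal S\|<1$. For $b\in\R^K$, put $x_b(i)=b(z_i)\varphi(\theta_i)/\sqrt n$. With $\mathcal B=B\diag(\pi)$, the law of large numbers also gives
\begin{equation}\label{eq:LLN}
Qx_b=x_{\lambda\mathcal Bb}+o(1),\qquad\langle x_b,x_{b'}\rangle=\langle b,b'\rangle_\pi+o(1).
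\end{equation}

\paragraph{Step 4: The leading eigenvectors distinguish every pair of labels.}
Fix $k\ne l$. Let $b=B_k-B_l\ne0$ and $f=f^{kl}=x_b$. The operator $\mathcal B$ is self-adjoint on $L^2(\pi)$. Its range contains $b$, and $I-\lambda\mathcal B$ is negative definite on this range by \eqref{eq:choice}. Let $b_0$ be the solution of $(I-\lambda\mathcal B)b_0=b$ in the range, and put $u_0=x_{b_0}$. By \eqref{eq:LLN}, for a constant $c>0$,
\[
(I-Q)u_0=f+o(1),\qquad\langle u_0,f\rangle=-c+o(1).
\]
Also $u_0=Qx_{b_1}+o(1)$ for some $b_1$, so $\Pi u_0=o(1)$.

Build $u_1,u_2,\ldots$ as in Lemma \ref{lem:walks}, and fix $\varepsilon>0$. By Markov's inequality there are constants $\varrho<1$ and $C_\varepsilon$ such that, with probability at least $1-\varepsilon-o(1)$, $\|u_j\|\le C_\varepsilon\varrho^j$ for all $j$. We work on this event. For fixed $L$, put $u=u_0+\cdots+u_L$. Then $\|u\|\le C_1$, where $C_1$ does not depend on $L$. Since $\Xi u_0=u_1$, the recursion in Lemma \ref{lem:walks} telescopes to
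\[
(I-\Xi+\Lambda)u=u_0-u_{L+1}+\Lambda u_L+o(1).
\]

We have $\|\Pi\|_F^2\le D^{1/3}=o(n)$, while $\|Q\|_F$ and $\|f\|$ are bounded. By Lemma \ref{lem:walks}, $\Pi u_j$, $Qu_j$ and $\langle f,u_j\rangle$ are therefore $o(1)$ for each $j\ge1$. The recursion and the approximate commutation of $\Lambda$ and $\Pi$ then give $\Pi\Xi u=o(1)$. By \eqref{eq:H},
\[
f':=(I-H)u=f-u_{L+1}+\Lambda u_L+o(1),\qquad\langle u,f\rangle=-c+o(1).
\]
Choose $L$ so large that $\|f'-f\|\le c/(8C_1)$ with high probability. Then $\langle u,f'\rangle\le-c/2$.

Let $\tau=c/(4C_1^2)$, and let $E$ be the spectral projection of $H$ onto $(1+\tau,\infty)$. We have $\langle(I-E)u,f'\rangle\ge-\tau\|u\|^2\ge-c/4$. Hence $\langle u,Ef'\rangle\le-c/4$, and so
\[
\|Ef\|\ge\|Ef'\|-\|f'-f\|\ge c/(8C_1).
\]
By \eqref{eq:H} and Weyl's inequality, the rank of $E$ is at most $4\|Q\|_F^2/\tau^2$, which is bounded.

Apply this to all pairs. There are constants $r$ and $c_1>0$ such that, with probability at least $1-K^2\varepsilon-o(1)$, each $f^{kl}$ has a projection of norm at least $c_1$ on the span of $v_1,\ldots,v_r$. For a small constant $c_2>0$, a uniform unit vector in this span has, with positive probability, inner product at least $2c_2$ in absolute value with every $f^{kl}$. So a fixed, sufficiently fine, finite rational net of the unit ball of $\R^r$ contains an $\alpha$ for which
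\begin{equation}\label{eq:v}
\|v\|\le1,\qquad|\langle v,f^{kl}\rangle|\ge c_2\quad\text{for all }k\ne l .
\end{equation}

\paragraph{Step 5: Incomparable test nodes.}
Since $G$ is continuous and positive, we can choose a step function $g_0$ with $g_0\,G(\frac12,\cdot)$ as close to $\varphi$ in $L^2$ as we wish. Choose it so that, with high probability, the vector with entries $(B_{kz_j}-B_{lz_j})G(\frac12,\theta_j)g_0(\hat\theta_j)/\sqrt n$ is within $c_2/2$ of $f^{kl}$ for every pair. Take $g=tg_0$ with $t>0$ rational. Clipping $\frac12+x$ to $[0,1]$ changes it by at most $x^2$. So by \eqref{eq:v}, the function
\[
\delta_{kl}(\theta)=\frac1n\sum_{j\in\V_1}(B_{kz_j}-B_{lz_j})\,G(\theta,\theta_j)\,(w_j-\tfrac12)
\]
satisfies $|\delta_{kl}(\frac12)|\ge tc_2/2-Ct^2$. Fix $t$ small. By uniform continuity of $G$, there are a fixed interval $\Theta$ around $\frac12$ and a constant $c_3>0$ with $|\delta_{kl}|\ge c_3$ on $\Theta$. The triples $(\omega,g,\alpha)$ used here form a fixed finite set, so for large $n$ they are among the first $\lfloor\ell\rfloor$ candidates.

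Take $i,i'\in\V_2$ with labels $k\ne l$, with $\theta_i,\theta_{i'}\in\Theta$, and with $|\theta_i-\theta_{i'}|\le n^{-1/2}$. Since $\rho n^{-1/2}=o(\sqrt{\rho/n})$, we have, uniformly in $i,i',j$,
\[
M_{ij}-M_{i'j}=\sqrt{\rho/n}\,\big\{(B_{kz_j}-B_{lz_j})G(\theta_i,\theta_j)+o(1)\big\}.
\]
By $B\pi=0$ and the uniform law of large numbers, the sum of these differences over $j\in\V_1$ is $o(\sqrt{n\rho})$. Consequently
\[
y_i-y_{i'}=\frac{\sqrt{n\rho}}h\big\{(\delta_{kl}(\theta_i),-\delta_{kl}(\theta_i))+o(1)\big\}.
\]
The factor $\sqrt{n\rho}/h$ has order $\ell^2$, so $\sigma(y_i,y_{i'})\ge2\ell$ for large $n$.

Finally, cut $\Theta$ into intervals of length $n^{-1/2}$, discarding a remainder. By Chernoff's bound, with high probability each contains at least $\pi_k\sqrt n/(2\ell)$ test nodes of each label $k$. This gives the $c'|\V_2|$ disjoint sets required by Lemma \ref{lem:power}. Hence $\liminf\P(\widetilde K=K)\ge1-K^2\varepsilon$, and $\varepsilon$ was arbitrary.\qed

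\subsection{Proof of Theorem \ref{thm:sharp}(b)}
We use the second moment method, as in \cite{MNS,PWBM}. Under $\P_0$ the mean is nondecreasing in $\theta_i$ and involves no labels, so it has width one. Code the labels as signs. Given $\theta$ and $z$, the likelihood ratio of $A_{ij}$ with respect to $\P_0$ has the form $1+z_iz_jr_{ij}(A_{ij})$, where $\E_0r_{ij}=0$. Uniformly in $i,j$,
\[
\E_0r_{ij}^2=\{\beta^2\,\mathcal I(\theta_i,\theta_j)+o(1)\}/n .
\]
Here we used $B_{kl}=\pm\beta$, and the fact that the atom at zero contributes $O(\rho/n)$.

Let $\Omega$ have these entries off the diagonal and zeros on it. Then $\|\Omega\|_F=O(1)$, and $\|\Omega\|\to\mathrm{SNR}<1$ in probability, as in Step 3. Let $\mathcal L$ be the likelihood ratio of $A$ given $\theta$, with the labels averaged out. Let $\epsilon$ be a vector of independent signs and $\zeta$ a standard Gaussian vector. Then
\[
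\E_0[\mathcal L^2\mid\theta]\le C\,\E\prod_{i<j}(1+\epsilon_i\epsilon_j\Omega_{ij})\le C\,\E e^{\epsilon^\top\Omega\epsilon/2}\le C\,\E e^{\zeta^\top\Omega\zeta/2}=C\det(I-\Omega)^{-1/2}.
\]
The constant accounts for the loops. The third inequality holds term by term in the power series, because $\Omega$ is entrywise nonnegative and the moments of a sign are at most those of a Gaussian. Since $\operatorname{tr}\Omega=0$, the right side is at most $C\exp(C'\|\Omega\|_F^2)=O(1)$ on a set of $\theta$ whose probability tends to one. By Cauchy--Schwarz, every event $\mathcal E$ determined by $(A,\theta)$ satisfies $\P(\mathcal E)\le C\,\P_0(\mathcal E)^{1/2}+o(1)$. Take $\mathcal E=\{K'\ge2\}$.\qed

\end{document}
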